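# Berger's Phenomenon in the Estimation of Correlated Normal Means

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal vector with known covariance matrix is estimated under the loss $(\sum v(\theta_i))^{-1}\sum v(\theta_i)(d_i-\theta_i)^2$, with $v$ positive and continuous. For independent coordinates, Brown showed that the first dimension in which $\delta_0(x)=x$ is inadmissible can be any integer from 2 on, or infinite. We ask what happens when the coordinates are correlated.

Suppose the variances are equal, some correlation is nonzero, and either $v(t)\to0$ or $\liminf t^{-2}\log v(t)\ge0$ as $|t|\to\infty$. Then $\delta_0$ is admissible if and only if $v$ is constant and $p=2$, or $v(t)=Ce^{a(t-m)^2/2}$ with $a>0$. The growth condition cannot be omitted.

For two coordinates with unit variances, correlation $\rho\ne0$ and weights $e^{at^2/2}$ and $e^{-bt^2/2}$, where $a,b>0$, the mean of $n$ observations is never generalized Bayes. Yet it is admissible exactly when $n(\rho^2/a+1/b)\le1-\rho^2$. Finally, for unit variances and uniformly continuous $\log v$, we determine when correlation makes $\delta_0$ fail to be minimax.

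*AMS subject classification.* Primary 62C15; secondary 62C20, 62F10.
*Key words and phrases.* Admissibility, weighted quadratic loss, correlation, generalized Bayes estimator.

## 1. Introduction

Brown (1980a), following Berger (1980), showed that the dimension in which Stein's phenomenon first appears depends on how the coordinate losses are weighted. Let $X\sim N_p(\theta,\Sigma)$, with $\Sigma$ known and positive definite, and let

$$L(\theta,d)=\Big(\sum v(\theta_i)\Big)^{-1}\sum v(\theta_i)(d_i-\theta_i)^2. \tag{1}$$

Brown took $\Sigma=I$. For $v(t)=e^{rt}$ with $r\neq0$, he found that $\delta_0(x)=x$ is inadmissible as soon as $p\ge2$. For $v(t)=(1+t^2)^{r/2}$ with $r<1$, the dividing point is $p=(2-r)/(1-r)$. For $r\ge1$ the estimator is admissible in every dimension.

When $v$ is constant, independence is only a convenience, since the critical dimension is 3 for every $\Sigma$. Is it only a convenience in Brown's examples as well?

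It is not. Under a growth condition that both of his examples satisfy, one nonzero correlation, however small, reduces the possible critical dimensions to 2, 3 and $\infty$. The value 3 occurs only for constant weights, and $\infty$ only for reciprocals of normal densities. This is Theorem 1.

The underlying reason is that correlation usually prevents $\delta_0$ from being generalized Bayes. That alone does not prove inadmissibility. Theorem 2, which allows two coordinates to have different weights, finds a sharp threshold beyond which $\delta_0$ is admissible without being generalized Bayes. The threshold involves the sample size. Theorem 3 shows that minimaxity can also be lost.

*Earlier work.* For constant weights, see James and Stein (1961) and, for general $\Sigma$, Berger (1976). In that setting every admissible estimator is generalized Bayes; see Brown (1971) and Berger and Srinivasan (1978). Brown (1980b) uses improvements near infinity to restrict the growth of the prior, and Lemma 4 below has a similar purpose. Brown (1979) gives general heuristics for admissibility, and Johnstone and Lalley (1984) study combinations of independent problems. We know of no earlier classification for the loss (1) with correlated observations.

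*Preliminaries.* A *weight* is a positive continuous function on the line. In the proofs, coordinate $i$ may have its own weight $v_i$, which we also regard as the function $v_i(\theta_i)$ of $\theta$. The normalizing factor in (1) matters only in Section 4. Dividing $X_i$ by its standard deviation $\sigma_i$ replaces $v_i(t)$ by $\sigma_i^2v_i(\sigma_it)$, so in proofs we take $\Sigma$ to be a correlation matrix. By convexity we need only consider nonrandomized estimators. If $\delta_0$ is inadmissible for a subset of the coordinates, it is inadmissible for the whole vector.

Put $\|x\|^2=x^T\Sigma^{-1}x$, and let $U(z,K)$ be the open ball of radius $K$ about $z$ in this norm. Let $\xi_i=\Sigma e_i$, and let $\partial_i$ denote differentiation along $\xi_i$. The $N(0,\Sigma)$ density $\phi$ satisfies $\partial_i\phi(x-\theta)=(\theta_i-x_i)\phi(x-\theta)$.

For $\delta(x)=x+\gamma(x)$, the unnormalized gain over $\delta_0$ is

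$$\Delta_\gamma(\theta)=\sum v_i(\theta_i)\{1-E_\theta(\delta_i-\theta_i)^2\}.$$

If $\gamma$ and its first derivatives are bounded, Stein's identity gives

$$\Delta_\gamma(\theta)=\sum v_i(\theta_i)E_\theta(-2\partial_i\gamma_i-\gamma_i^2). \tag{2}$$

For a finite measure $\mu$, write $F=\phi*\mu$ and

$$I_i(\mu)=\int(\partial_iF)^2/F=\sup_g\int(2g\,\partial_iF-g^2F).$$

Thus $I_i$ is subadditive. The Cauchy–Schwarz inequality gives

$$I_i(\mu)\le\mu(\mathbb R^p),\qquad I_i(\mu)\le4\int(\partial_ih)^2,\qquad I_i(\mu)\le4\int h'(t)^2dt. \tag{3}$$

The second bound holds when $\mu$ has density $h^2$, with $h$ smooth along $\xi_i$. The third holds when $\mu$ is the image of $h(t)^2dt$ under $t\mapsto z+t\xi_i$, with $h$ smooth.

If each $v_i\pi$ is finite, the Bayes rule for $\pi$ has $\gamma_i=\partial_iF_i/F_i$, where $F_i=\phi*(v_i\pi)$. As in Brown (1971),

$$\sup_\gamma\int\Delta_\gamma\,d\pi=B(\pi):=\sum I_i(v_i\pi). \tag{4}$$

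A *generalized Bayes* rule is given by the same formula, for any nonzero measure $\pi$ with finite $F_i$. Since $\Delta_{\gamma/2}=\frac12\Delta_\gamma+\frac14\sum v_iE_\theta\gamma_i^2$, we have the following form of Blyth's (1951) argument:

$$\Delta_\gamma\ge0\ \text{everywhere}\quad\Longrightarrow\quad\sum\int v_iE_\theta\gamma_i^2\,d\pi\le4B(\pi). \tag{5}$$

In the other direction we use a version of the necessary condition of Stein (1955) and Farrell (1968).

**LEMMA 1.** *Let $c\ge0$ be a function on $\mathbb R^p$. If no $\gamma$ satisfies $\Delta_\gamma\ge c$ everywhere, then $B(\pi)<\int c\,d\pi$ for some finitely supported $\pi$.*

PROOF. In $L^2(P_0;\mathbb R^p)$ the sets $\{\gamma:\Delta_\gamma(\theta)\ge z\}$ are convex, and they are closed by Fatou's lemma. Hence they are weakly closed. For $\theta=0$ they are also bounded, and so weakly compact. There is therefore a finite set $T\ni0$ such that $c|_T$ lies outside

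$$\{z\in\mathbb R^T:z\le\Delta_\gamma|_T\text{ for some }\gamma\}.$$

This set is convex, and it is closed by the same compactness. A linear functional strictly separating it from $c|_T$ has nonnegative coefficients. These define $\pi$, and (4) gives the inequality. □

In particular, if $\delta_0$ is admissible, there are finitely supported priors with

$$\pi_n(\{0\})=1,\qquad B(\pi_n)\to0. \tag{6}$$

## 2. The critical dimension under correlation

The growth condition is that, as $|t|\to\infty$,

$$\text{either}\quad\liminf t^{-2}\log v(t)\ge0\quad\text{or}\quad v(t)\to0. \tag{7}$$

It holds in both of Brown's examples, for every $r$. It also holds for every weight bounded away from zero, and for every even weight that is ultimately monotone.

**THEOREM 1.** *Let $\Sigma=(\sigma_{ij})$ be nondiagonal, and let the weight in (1) satisfy (7). Then $\delta_0$ is admissible if and only if one of the following holds.*

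(a) *$v$ is constant and $p=2$.*

(b) *$v(t)=Ce^{a(t-m)^2/2}$ with $a>0$, and $\sigma_{ii}=\sigma_{jj}$ whenever $\sigma_{ij}\ne0$.*

For example, $v(t)=1+t^2$ makes $\delta_0$ admissible in every dimension under independence. Under any nonzero correlation it makes $\delta_0$ inadmissible in dimension two. The same change cannot occur for $v(t)=e^{t^2}$ with unit variances: there $\delta_0$ is admissible for every correlation matrix.

PROOF. We first prove admissibility. By (5), it suffices to find priors with $B(\pi)\to0$ whose densities are uniformly bounded below on a fixed ball.

For constant weights in the plane, take densities $h^2$. There are smooth compactly supported $h$, equal to 1 on the unit ball, with $\int|\nabla h|^2$ arbitrarily small. Now use (3).

In case (b) the standardized weights have the form $v_i(t)=c_ie^{a_i(t-m_i)^2/2}$, where $a_i>0$ and $D=\operatorname{diag}(a_i)$ commutes with $\Sigma$. Then $D\Sigma^{-1}$ is symmetric and positive definite. With $\mathbf m=(m_1,\dots,m_p)$, put

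$$f(\theta)=\exp\{-\tfrac12(\theta-\mathbf m)^TD\Sigma^{-1}(\theta-\mathbf m)\}.$$

Since $\partial_i\log f=-a_i(\theta_i-m_i)$, the function $v_if$ is constant along $\xi_i$. It is integrable over the hyperplane $\theta_i=0$. Let $\pi$ have density $fe^{-\varepsilon\|\theta\|^2}$, as in the method of Brown and Hwang (1982). We have $\partial_i\|\theta\|^2=2\theta_i$ and $\|\theta\|\ge|\theta_i|$, so (3) gives

$$I_i(v_i\pi)\le C\varepsilon^2\int t^2e^{-\varepsilon t^2}dt=O(\varepsilon^{1/2}).$$

This proves admissibility.

*Motivation for the converse.* Call a nonzero locally finite measure $\pi$ *invariant* if, for each $i$, the measure $v_i\pi$ is unchanged by translations along $\xi_i$. If $\delta_0$ is generalized Bayes for $\pi$, then $\partial_iF_i=0$, so $\pi$ is invariant by the uniqueness of Laplace transforms.

For diagonal $\Sigma$ the measure $\prod d\theta_i/v_i(\theta_i)$ is always invariant. Otherwise the invariance conditions are usually incompatible. The main task is to extract an invariant prior from the sequence (6). The difficulty is that the mass controlling $F_1$ may escape to infinity while remaining negligible for $F_2$. Section 3 shows that this can really happen.

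PROOF OF THE CONVERSE. Until the last paragraph of the proof, let $p=2$, with correlation $\rho\ne0$ and weights $v_1,v_2$. Write $s=(1-\rho^2)^{1/2}$ and $\{i,j\}=\{1,2\}$. The vectors $\xi_i$ and $se_j$ are orthonormal for $\|\cdot\|$. The corresponding coordinates of $\theta$ are

$$t=\theta_i,\qquad y=y_i(\theta)=(\theta_j-\rho\theta_i)/s. \tag{8}$$

In these coordinates $X$ has identity covariance and $\partial_i=\partial/\partial t$.

**LEMMA 2.** *An invariant prior exists if and only if $\log v_i(t)=\frac12at^2+k_it+l_i$ for $i=1,2$, with the same real $a$. It is then a multiple of*

$$\exp\{-\tfrac12a\|\theta\|^2-k^T\Sigma^{-1}\theta\}\,d\theta. \tag{9}$$

PROOF. We use a finite difference argument of the kind familiar from the Darmois–Skitovich theorem. Invariance says that, for continuous compactly supported $f$,

$$\int f\,d\pi=\int f(\theta+t\xi_i)\frac{v_i(\theta_i)}{v_i(\theta_i+t)}\,\pi(d\theta).$$

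In particular, the support of $\pi$ is the whole plane. Apply this identity to the translations $t\xi_1$ and $t'\xi_2$, in both orders. The two resulting continuous multipliers must agree everywhere. With $w_i=\log v_i$ and $\nabla_tw(x)=w(x+t)-w(x)$, this reads

$$\nabla_{\rho t'}\nabla_tw_1(\theta_1)=\nabla_{\rho t}\nabla_{t'}w_2(\theta_2). \tag{10}$$

The two sides depend on different coordinates, so neither depends on $\theta$. Since $\rho\ne0$, all third differences of the continuous functions $w_i$ vanish. Each $w_i$ is therefore a polynomial of degree at most two, and (10) gives $w_1''=w_2''$.

For such weights, differentiation shows that (9) is invariant. Any invariant prior, divided by the density in (9), is unchanged by all translations. It is thus a multiple of Lebesgue measure. □

The next lemma locates a line along which a prior with small information carries a maximal amount of mass. It is stated in the coordinates (8), for a fixed $i$.

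**LEMMA 3.** *Let $0\le\alpha<1$. Let $\mu_n$ be finitely supported measures with $\mu_n(\{0\})\ge c_0>0$ and $I_i(\mu_n)\to0$. Put $\nu_n=e^{-\alpha y^2/2}\mu_n$. There are numbers $A_n\ge c_0$ and $y^{(n)}$ with the following properties.*

(i) *$\nu_n(U(z,1))\le CA_n(1+\|z\|^2)$ for all $z$ and $n$.*

(ii) *For each $\tau$ there is a $K$ such that, for all large $n$, the point $z_n$ with coordinates $(\tau y^{(n)},y^{(n)})$ satisfies*

$$\nu_n(U(z_n,K))\ge\tfrac14A_n\big(1+|y^{(n)}|^2\big).$$

(iii) *If $A_n'\ge A_n$, every vague limit point of $\nu_n/A_n'$ is unchanged by translations along $\xi_i$.*

PROOF. Fix $\lambda\in(\alpha,1)$ and put $G_n(z)=\int e^{-\lambda\|z-z'\|^2/2}\mu_n(dz')$. Then $G_n=\psi*F_n$, where $F_n=\phi*\mu_n$ and $\psi$ is a multiple of a normal density. By Cauchy–Schwarz,

$$(\partial_tG_n)^2/G_n\le\psi*\{(\partial_tF_n)^2/F_n\}.$$

Since $\int\psi(t,y)\,dt$ is bounded in $y$, it follows that $\int(\partial_t\sqrt{G_n})^2dt\le CI_i(\mu_n)$ for every $y$.

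Let $\beta=1-\alpha/\lambda$. Completing the square gives

$$H_n(t,y):=\int e^{-\lambda(t'-t)^2/2-(\lambda-\alpha)(y'-y)^2/2}\,\nu_n(dt',dy')=e^{-\alpha\beta y^2/2}G_n(t,\beta y).$$

The last exponential factor is at most 1. Hence

$$\Big(\sqrt{H_n(t,y)}-\sqrt{H_n(0,y)}\Big)^2\le C|t|\,I_i(\mu_n). \tag{11}$$

Let $A_n$ be the maximum of $H_n(0,y)/(1+y^2)$, attained at $y^{(n)}$. Then $A_n\ge H_n(0,0)\ge c_0$. By (11), $H_n(z)\le CA_n(1+\|z\|^2)$. The kernel defining $H_n$ is bounded below on the unit ball, so (i) follows.

For large $n$, (11) also gives $H_n(z_n)\ge\frac12A_n(1+|y^{(n)}|^2)$. Cover the plane by unit balls centered on a lattice and apply (i). The contribution to $H_n(z_n)$ from outside $U(z_n,K)$ is then at most $\varepsilon(K)A_n(1+\|z_n\|^2)$, where $\varepsilon(K)\to0$ as $K\to\infty$. Choose $K$ so that $\varepsilon(K)(1+\tau^2)\le\frac14$. Since the kernel is at most 1, (ii) follows.

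Finally, suppose $\nu_n/A_n'\to\nu$ vaguely along a subsequence. By (i), $H_n/A_n'$ converges pointwise to the corresponding Gaussian convolution of $\nu$. By (11), this limit does not depend on $t$. A measure of polynomial growth is determined by its Gaussian convolution, which proves (iii). □

**LEMMA 4.** *Let $0\le\alpha_1,\alpha_2<1$, and put $u_i(\theta)=v_i(\theta_i)e^{-\alpha_iy_i(\theta)^2/2}$. Suppose that for each $i$ there is a $\tau_i$ such that, for every $K$,*

$$\inf\{u_j(\theta)/u_i(\theta):\theta\in U(y(\tau_i\xi_i+se_j),K)\}\to\infty\quad\text{as }|y|\to\infty. \tag{12}$$

*If $\delta_0$ is admissible, there is an invariant prior $\pi$ with $(u_i\pi)(U(z,1))\le C(1+\|z\|^2)$ for all $z$ and $i$.*

PROOF. Take $\pi_n$ from (6), and apply Lemma 3 to $v_1\pi_n$ and $v_2\pi_n$. This gives constants $A_{1,n}$ and $A_{2,n}$. Pass to a subsequence on which $A_{i,n}\ge A_{j,n}$ for a fixed $i$. Let $y^{(n)}$, $z_n$ and $K$ be given by (ii) for this $i$, with $\tau=\tau_i$. By (ii) for $i$ and (i) for $j$,

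$$\tfrac14A_{i,n}\big(1+|y^{(n)}|^2\big)\inf_{U(z_n,K)}\frac{u_j}{u_i}\le(u_j\pi_n)(U(z_n,K))\le CA_{i,n}\big(1+|y^{(n)}|^2\big).$$

Thus (12) forces $y^{(n)}$ to be bounded.

By (i), the measures $\pi_n/A_{i,n}$ are bounded on compact sets. By (ii), their mass on some fixed compact set is bounded below. They therefore have a nonzero vague limit point $\pi$, which inherits the bounds (i). By (iii), $u_k\pi$ is unchanged by translations along $\xi_k$, for $k=1,2$. So is $v_k\pi$, because $y_k$ is constant along $\xi_k$. □

To check (12), note that on the ball in question

$$\theta_i=\tau_iy,\qquad\theta_j=(\rho\tau_i+s)y,\qquad y_i=y,\qquad y_j=(s\tau_i-\rho)y, \tag{13}$$

each up to a bounded error.

*Weights tending to zero.* Suppose both weights tend to zero at infinity. Take $\alpha_i=0$ and $\tau_i=-s/\rho$. In (13), $\theta_j$ stays bounded while $|\theta_i|\to\infty$, so (12) holds.

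If $\delta_0$ were admissible, Lemmas 4 and 2 would give the prior (9), necessarily with $a<0$. Then $v_1\pi$ has density $C\exp\{|a|(y_1-y_*)^2/2\}$ for some constant $y_*$. This contradicts the polynomial bound in Lemma 4. Hence $\delta_0$ is inadmissible.

*Weights not decreasing too fast.* Suppose $\liminf t^{-2}\log v_i(t)\ge0$ for both $i$. Take $\alpha_i=\frac12$ and $\tau_i=0$. Now $\theta_i$ stays bounded, and (13) gives

$$\log(u_j/u_i)\ge\tfrac14(1-\rho^2)y^2-o(y^2).$$

So (12) holds again. If $\delta_0$ is admissible, the weights must have the form in Lemma 2, with $a\ge0$. It remains to exclude the case $a=0$, $k\ne0$.

*Exponential weights.* Let $v_i(t)=c_ie^{k_it}$, with $k\ne0$. We use the following version of the shift identity in Brown (1980a, equation (5)):

$$e^{k_i\theta_i}E_\theta f(X+k_i\xi_i)=e^{-k_i^2/2}E_\theta\{e^{k_iX_i}f(X)\}.$$

Write $x=\eta_1\xi_1+\eta_2\xi_2$, so that $\partial_i=\partial/\partial\eta_i$. Put

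$$q_i=k_i-\rho k_j,\qquad\omega_i=c_ie^{-k_i^2/2}e^{q_i\eta_i},\qquad W=e^{\rho(k_2\eta_1+k_1\eta_2)}.$$

Then $c_ie^{-k_i^2/2}e^{k_ix_i}=W\omega_i$. For $\gamma_i(x)=g_i(x+k_i\xi_i)$, formula (2) becomes

$$\Delta_\gamma(\theta)=E_\theta\Big\{W\sum\omega_i(-2\partial_ig_i-g_i^2)\Big\}.$$

We solve this differential inequality in the manner of Berger (1980). Let $T_i(\eta_i)=4/(q_i^2\omega_i)$ if $q_i\ne0$, and $T_i(\eta_i)=\eta_i^2/\omega_i$ if $q_i=0$. In both cases $\omega_i(T_i')^2=4T_i$, while $\omega_iT_i''$ equals 4 or 2 respectively. At least one $q_i$ is nonzero, so $N=\sum\omega_iT_i''\ge6$.

Put $S=1+\sum T_i$ and $g_i=-T_i'/S$. These functions and their first derivatives are bounded, and

$$\sum\omega_i(-2\partial_ig_i-g_i^2)=\frac{2N}{S}-\frac{12(S-1)}{S^2}\ge\frac{12}{S^2}>0.$$

Thus $\delta_0$ is inadmissible. The same calculation, with $k=0$ and $N=2p$, gives the known inadmissibility for constant weights when $p\ge3$.

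Now return to the setting of Theorem 1, and suppose $\delta_0$ is admissible. It is then admissible for every correlated pair of coordinates. The standardized weights $\sigma_i^2v(\sigma_it)$ all satisfy the same alternative in (7). By the three cases above, either $v$ is constant, which forces $p=2$, or $\log v$ is quadratic with second derivative $a>0$. In the latter case Lemma 2 requires $a\sigma_{ii}=a\sigma_{jj}$ for every correlated pair. □

*Qualitative explanation.* The following picture is heuristic. To first order in $\gamma$, formula (2) lets coordinate $i$ gain at one point in return for an equal loss at another point on the same line parallel to $\xi_i$. At any point, a loss in one coordinate can be paid for by a gain in the other, at the exchange rate $v_1/v_2$.

Carry out these trades around a parallelogram with sides parallel to $\xi_1$ and $\xi_2$. The logarithm of the overall return is, up to sign, the difference between the two sides of (10). Under independence it is zero. Under correlation it is usually nonzero, and one direction around the parallelogram is profitable. Such an improvement circulates risk locally and needs no third dimension.

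## 3. Admissibility without a prior

We now allow the two coordinates to have different weights. A new kind of behavior appears when one weight increases and the other decreases. We use the conventions $1/0=\infty$ and $1/\infty=0$.

**THEOREM 2.** *Let $p=2$, with unit variances and correlation $\rho\ne0$, and let the loss be $\sum v_i(\theta_i)(d_i-\theta_i)^2$. Suppose the limits*

$$a_i=\lim_{|t|\to\infty}2t^{-2}\log v_i(t)$$

*exist in $[-\infty,\infty]$, and label the coordinates so that $a_1\ge a_2$.*

(a) *If $a_2\ge0$, then $\delta_0$ is admissible if and only if both weights are constant, or both $\log v_i$ are quadratic polynomials with the same positive leading coefficient.*

(b) *If $a_1<0$, then $\delta_0$ is inadmissible.*

(c) *If $a_1\ge0>a_2$, then $\delta_0$ is not generalized Bayes. Put*

$$\kappa=\frac{\rho^2}{a_1}+\frac1{|a_2|}.$$

*Then $\delta_0$ is admissible if $\kappa<1-\rho^2$ and inadmissible if $\kappa>1-\rho^2$. It is also admissible if $\kappa=1-\rho^2$ and both $\log v_i$ are quadratic polynomials.*

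**EXAMPLE 1.** Take $n$ independent observations from this bivariate distribution, with $v_1(t)=e^{at^2/2}$ and $v_2(t)=e^{-bt^2/2}$, where $a,b>0$. The sample mean is sufficient, and standardizing it divides $a$ and $b$ by $n$. Hence it is admissible if and only if

$$n\Big(\frac{\rho^2}{a}+\frac1b\Big)\le1-\rho^2.$$

With $\rho=\frac12$ and $a=b=5$, it is admissible for up to three observations and inadmissible for four or more. It is not generalized Bayes for any $n$.

PROOF OF THEOREM 2. Parts (a) and (b) were proved in Section 2, where different weights were allowed. In (c), write $a=a_1$ and $b=-a_2$. Lemma 2 shows that no invariant prior exists, so $\delta_0$ is not generalized Bayes.

For the admissibility assertions, suppose $\Delta_\gamma\ge0$ everywhere. Use the coordinates (8) with $i=1$. Fix $y$, and let $v_1\pi$ be the measure $h(t)^2dt$ on the line with that value of $y$. Here $h$ is smooth and compactly supported, with $0\le h\le1$. By (3),

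$$B(\pi)\le4\int(h')^2+J(y),\qquad J(y)=\int\frac{v_2(\rho t+sy)}{v_1(t)}\,dt.$$

Let $h\to1$ with $\int(h')^2\to0$, and put $g(y')=\int\gamma_1(t',y')^2dt'$. Then (5) and Fatou's lemma give

$$\int g(y')e^{-y'^2/2}e^{yy'}\,dy'\le Ce^{y^2/2}J(y)\quad\text{for all }y. \tag{14}$$

If $\kappa<s^2$, choose finite positive $a'<a$ and $b'<b$ with $\kappa'=\rho^2/a'+1/b'<s^2$. Then $v_1(t)\ge ce^{a't^2/2}$ and $v_2(t)\le Ce^{-b't^2/2}$. A Gaussian integration gives $J(y)\le Ce^{-s^2y^2/(2\kappa')}$, so the right side of (14) is bounded. If $\kappa=s^2$ and both $\log v_i$ are quadratic, the same integration shows that the right side equals $Ce^{yy_*}$ for some $y_*$.

In either case there is a $y_*$ for which

$$\int g(y')e^{-y'^2/2}e^{y(y'-y_*)}dy'$$

is bounded in $y$. Letting $y\to\infty$ and $y\to-\infty$ shows that $g=0$ almost everywhere. Hence $\gamma_1=0$ almost everywhere.

It follows that $E_\theta(\delta_2-\theta_2)^2\le1$ for all $\theta$. Applied to this coordinate alone, (5) gives $\int E_\theta\gamma_2^2\,d\mu\le4I_2(\mu)$. Take $\mu=h(t)^2dt$ on a line parallel to $\xi_2$, and let $h\to1$ as before. We obtain $\gamma_2=0$ almost everywhere, so $\delta_0$ is admissible.

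PROOF OF THE CONVERSE. Suppose $\kappa>s^2$. We check (12) with $\alpha_2=0$ and $s^2/\kappa<\alpha_1<1$.

For $i=1$, take $\tau_1=-\zeta s/\rho$, where $\zeta=\rho^2/(a\kappa)$ if $a>0$ and $\zeta=1$ if $a=0$. By (13), $\theta_1=-\zeta sy/\rho$ and $\theta_2=(1-\zeta)sy$, up to bounded errors. If $a$ and $b$ are positive and finite, then $a\zeta^2/\rho^2+b(1-\zeta)^2=1/\kappa$. Therefore

$$\log(u_2/u_1)\ge\tfrac12(\alpha_1-s^2/\kappa)y^2-o(y^2)\to\infty.$$

The same bound holds in the remaining cases. If $a=\infty$, then $b$ is finite, $\zeta=0$, and $\theta_1$ stays bounded. If $b=\infty$ or $a=0$, then $a$ is finite, $\zeta=1$, and $\theta_2$ stays bounded.

For $i=2$, take $\tau_2=\rho/s$. Then $y_1$ stays bounded, while $\theta_1=y/s$ and $\theta_2=\rho y/s$, up to bounded errors. Since $a_1\ge0>a_2$ and $\rho\ne0$, we have $u_1/u_2\to\infty$.

If $\delta_0$ were admissible, Lemma 4 would now give an invariant prior, and there is none. □

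*The role of the growth condition.* In the admissibility proof above, a distant line forces $\gamma_1$ to vanish because the second coordinate has almost no weight there. A single, sufficiently irregular weight can have the same effect. Thus (7) cannot be deleted from Theorem 1.

**EXAMPLE 2.** Let $p=2$, with unit variances and $\rho\ne0$. Any weight prescribed on an interval $[-T_1,T_1]$ can be extended to a weight $v$ for which $\delta_0$ is admissible under (1).

PROOF. Suppose $v$ has been defined on $[-T_k,T_k]$, and put $Y=2T_k/s$. The usual estimator is admissible in dimension one. By (6), there is a finitely supported measure $\mu$ on the line with $\mu(\{0\})=1$ and $I_1(\mu)\le e^{-(Y+1)^3}$.

Choose $y^{(k)}\in(Y,Y+1)$ so that the numbers $t$ and $\rho t+sy^{(k)}$, as $t$ ranges over the atoms of $\mu$, are all distinct. Each pair $(t,\rho t+sy^{(k)})$ has a member outside $[-T_k,T_k]$. We can therefore extend $v$ to an interval $[-T_{k+1},T_{k+1}]$ containing all these numbers, with $T_{k+1}\ge T_k+1$, so that

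$$\int\frac{v(\rho t+sy^{(k)})}{v(t)}\,\mu(dt)\le e^{-(y^{(k)})^3}.$$

This defines $v$ inductively.

Suppose $\Delta_\gamma\ge0$. Apply (5) with $v_1\pi$ equal to the image of $\mu$ under $t\mapsto(t,\rho t+sy^{(k)})$. It gives

$$E_\theta\gamma_1^2\le8e^{-\|\theta\|^3}\quad\text{at }\theta=(0,sy^{(k)}).$$

Unless $\gamma_1=0$ almost everywhere, $E_\theta\gamma_1^2\ge ce^{-\|\theta\|^2}$ for all $\theta$. Since $y^{(k)}\to\infty$, we conclude that $\gamma_1=0$. Then $\gamma_2=0$, as in the preceding proof. □

## 4. Minimaxity

With unit variances, $\delta_0$ has constant risk 1 under (1). By (4), it is minimax if there are priors for which the ratio

$$B(\pi)\Big/\int\sum v_i\,d\pi \tag{15}$$

is arbitrarily small.

For $M>0$, choose a smooth function $h$ supported in $[-M,M]$, with $\int h^2=1$ and $\int(h')^2\le CM^{-2}$. When $\Sigma=I$, the priors $\prod h(\theta_i)^2v(\theta_i)^{-1}d\theta_i$ make (15) of order $M^{-2}$. So under independence $\delta_0$ is minimax for every weight. Under correlation this is no longer true.

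**THEOREM 3.** *Let $\Sigma$ be a nondiagonal correlation matrix, and let $\log v$ be uniformly continuous. Then $\delta_0$ fails to be minimax under (1) if and only if both of the following hold.*

(a) *$\log v$ is bounded.*

(b) *For some $\ell,\varepsilon>0$, the oscillation of $\log v$ is at least $\varepsilon$ on every closed interval of length $\ell$.*

Thus $\delta_0$ remains minimax in both of Brown's examples, but it is not minimax for any nonconstant periodic weight.

PROOF. Suppose (a) fails. Uniform continuity gives $|\log v(t)-\log v(t')|\le C(1+|t-t'|)$. Let $v_1\pi$ be the image of $h(t)^2dt$ under $t\mapsto(b,b',\dots,b')+t\xi_1$. The denominator of (15) is at least 1, and (3) gives

$$B(\pi)\le CM^{-2}+C_M\,v(b')/v(b).$$

For each $M$, the last ratio can be made arbitrarily small. Hence $\delta_0$ is minimax.

Suppose (b) fails. For every $M$ and $\varepsilon$ there is an interval $[b-M,b+M]$ on which $v_*\le v\le(1+\varepsilon)v_*$ for some $v_*>0$. Let $\pi$ have density $v_*^{-1}\prod h(\theta_j-b)^2$. Each $v_i\pi$ is the sum of $\prod h(\theta_j-b)^2d\theta$ and a positive measure of mass at most $\varepsilon$. By subadditivity and (3), $B(\pi)\le CM^{-2}+p\varepsilon$. Again $\delta_0$ is minimax.

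PROOF OF THE CONVERSE. Assume (a) and (b). By (a), it suffices to find a correlated pair of coordinates and a $\gamma$ for that pair with $\inf\Delta_\gamma>0$. So let $p=2$ and $\rho\ne0$, and suppose there is no such $\gamma$.

Lemma 1 gives finitely supported priors with $B(\pi_n)<\pi_n(\mathbb R^2)/n$. Put

$$F_{i,n}=\phi*(v_i\pi_n),\qquad f_n=\sum(\partial_iF_{i,n})^2/F_{i,n},\qquad\chi_n=\pi_n+nf_n\,dx.$$

The mass of $\chi_n$ is at most twice that of $\pi_n$. Hence there is a point $z_n$ such that

$$\int e^{-\|x-z_n\|}\chi_n(dx)<C\pi_n(U(z_n,1)), \tag{16}$$

with $C$ independent of $n$. Otherwise, integrating the reverse inequality over $z_n$ would give a contradiction for large $C$.

Translate $z_n$ to the origin, and rescale so that $\pi_n(U(0,1))=1$. Along a subsequence, $\pi_n$ converges vaguely to some $\pi\ne0$. By the Arzelà–Ascoli theorem, we may also assume that the translated weights converge locally uniformly to weights $\tilde v_i$. Each $\log\tilde v_i$ is bounded by (a) and nonconstant by (b).

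By (16), $F_{i,n}\to F_i=\phi*(\tilde v_i\pi)$ locally uniformly, and $f_n\to0$ locally in $L^1$. Cauchy–Schwarz then gives $\partial_iF_{i,n}\to0$ locally in $L^1$, so $\partial_iF_i=0$. Thus $\pi$ is invariant for the weights $\tilde v_i$. By Lemma 2, each $\log\tilde v_i$ is a polynomial. A polynomial cannot be both bounded and nonconstant. □

*An explicit improvement.* Let $p=2$, $\rho\ne0$ and $v(t)=2+\cos t$. Whenever $k^T\xi_i\ne0$, the function

$$g(x)=-\frac{e^{k^T\Sigma k/2}}{2k^T\xi_i}\sin(k^Tx)$$

satisfies $-2E_\theta\partial_ig=\cos(k^T\theta)$. Put $d=\cos\theta_1-\cos\theta_2$. Both $d$ and $1-d^2$ are linear combinations of such cosines, with frequencies among $(1,0)$, $(0,1)$, $(2,0)$, $(0,2)$ and $(1,\pm1)$. All of these are allowed for both $i$, because $0<|\rho|<1$. There are therefore trigonometric polynomials $\gamma_1,\gamma_2$ with

$$-2E_\theta\partial_1\gamma_1=d+\tfrac13(1-d^2),\qquad-2E_\theta\partial_2\gamma_2=-d.$$

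Since $v_1-v_2=d$ and $1\le v_1\le3$, the linear part of (2) equals

$$d^2(1-v_1/3)+v_1/3\ge\tfrac13.$$

Thus $\Delta_{\varepsilon\gamma}\ge\varepsilon/3-C\varepsilon^2$. For small $\varepsilon>0$, the estimator $x+\varepsilon\gamma(x)$ has maximum risk below 1.

## 5. Concluding remarks

The finite critical dimensions above 3 in Brown's second example depend on exact independence. So does his suggestion that comparably weighted coordinates should have critical dimension 3. By Theorem 1, any nonconstant weight bounded away from zero and infinity gives critical dimension 2 for a correlated pair. By Theorem 3, the improvement in dimension two can even be uniform in $\theta$.

Theorem 2 shows that two familiar reductions need care when the weights depend on the parameter. An admissible estimator of a normal mean need not be generalized Bayes, even for a smooth loss that is strictly convex in the estimate. Also, an admissibility result for one observation need not carry over to the mean of a sample.

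Some questions remain. The case $\kappa=1-\rho^2$ of Theorem 2 has been settled only for quadratic $\log v_i$. We have not classified mixtures of increasing and decreasing weights for $p\ge3$. Apart from the exponential and trigonometric cases, our proofs establish that a better estimator exists without displaying one.
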